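\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{An Elementary Proof of the Optimal Exponent for a Class of
Vector Gaussian Hypothesis Testing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Escamilla, Zaidi and Wigger characterized the optimal type-II error exponent
of rate-limited testing between two nondegenerate zero-mean Gaussian laws whose
covariance matrices satisfy a certain condition~C. This paper gives a short,
self-contained proof of their theorem under the same condition. The converse
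rests on the chain rule and data processing, and the direct part on Chebyshev's
inequality and a union bound. Their printed formula contains four errors of
evaluation. We prove the corrected formula and show that each correction is
necessary.
\end{abstract}

\section{Introduction}

A sensor holds $X^n=(X_1,\dots,X_n)$ and describes it at rate $R$ to a detector
that holds $Y^n=(Y_1,\dots,Y_n)$. The pairs
$(X_t,Y_t)\in\mathbb R^m\times\mathbb R^q$ are i.i.d., and their law is one of
\begin{equation}
\mc H=0:\ P=\mc N(0,K),\qquad\qquad \mc H=1:\ \bar P=\mc N(0,\bar K).
\end{equation}
The question is how fast the detector's type-II error probability can decay
when its type-I error probability has to vanish.

Ahlswede and Csisz\'ar \cite{AC86} gave a multi-letter answer for discrete
sources, and coding schemes were developed further in \cite{H87,SHA94}.
Single-letter answers are known for testing against independence \cite{AC86},
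against conditional independence \cite{RW12}, and against dependence
\cite{WW26}. The vector Gaussian case of testing against conditional
independence was solved in \cite{ZE19}. Escamilla, Zaidi and Wigger
\cite[Theorem~1]{EZW20} treated all pairs $(K,\bar K)$ that satisfy the
condition~C recalled in Section~\ref{sec:result}. Their proof combines four
earlier theorems: the multi-letter formula of \cite{AC86}, the achievable
exponent of \cite{SHA94}, the single-letter characterization of \cite{RW12},
and, through a perturbation limit, the Gaussian result of \cite{ZE19}. The last
of these rests in turn on discretization, Fisher information matrices and the
de~Bruijn identity.

The proof given here uses none of these results, and it needs no types,
discretization, time sharing or Fisher information. Condition~C is used once, to
factor the density under $\mc H=1$. With this factorization, a union bound gives
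the exponent directly in its max-min form. The converse is carried out on whole
blocks. Its Gaussian ingredient, a case of the entropy power inequality, is
derived from the chain rule by splitting a vector into exchangeable pieces.

Several of the ideas are borrowed. The variable $U$ and the divergence
decomposition \eqref{eq:div} come from \cite{EZW20}, and the product form of a
divergence minimizer with prescribed marginals is classical \cite{C75}.
Quantizing and binning is the strategy of \cite{SHA94,RW12}. Our analysis of it
is close to the threshold analysis in \cite{ADM23}, which assumes equal
marginals under the two hypotheses, and uses a covering device as in
\cite{IM02}. Lemma~\ref{lem:info} is a block form of the Gaussian optimality
result of \cite{TC09}. Its reduction to the entropy power inequality in
canonical coordinates is known from the Gaussian information bottleneck, see
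\cite{DWS22}. The exchangeability step is an instance of Han's inequality
\cite{H78}, and related arguments give strong data processing inequalities for
i.i.d.\ sums \cite{KN15,LNN23}.

\emph{Notation.} Logarithms are natural, so rates and exponents are in nats.
Expectations, entropies and mutual informations are computed under $\mc H=0$.
Densities under the two hypotheses are written $p$ and $\bar p$. The matrices
$K_X$, $K_{XY}$ and $K_{X|Y}$ are the covariance, cross-covariance and
conditional covariance under $P$, and a bar marks the same quantities under
$\bar P$. We use $\Id$ for the identity matrix, and $B^\dagger$, $B^+$, $|B|$
and $|B|_+$ for the transpose, Moore--Penrose inverse, determinant and
pseudo-determinant of a matrix $B$. Markov chains are written $S-X-Y$.

\section{Problem Statement}

We assume $K\succ0$ and $\bar K\succ0$. This is implicit in \cite{EZW20}, whose
theorem involves the inverses of $K_Y$, $\bar K_Y$, $K_{X|Y}$ and
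$\bar K_{X|Y}$. A scheme of blocklength $n$ consists of two measurable maps,
which produce the message $M=\phi_n(X^n)\in\{1,\dots,\mathsf W_n\}$ and the
decision $\hat{\mc H}=\psi_n(M,Y^n)\in\{0,1\}$. Its error probabilities are
\[
\alpha_n=\Pr\{\hat{\mc H}=1\mid\mc H=0\},\qquad
\beta_n=\Pr\{\hat{\mc H}=0\mid\mc H=1\}.
\]

\begin{definition}
For $R\ge0$, the \emph{exponent-rate function} $E(R)$ is the supremum of
$\liminf_n-\frac1n\log\beta_n$ over all sequences of schemes with
$\alpha_n\to0$ and $\limsup_n\frac1n\log\mathsf W_n\le R$.
\end{definition}

\section{Optimal Exponent under Condition C}\label{sec:result}

Put $A=\bar K_{XY}\bar K_Y^{-1}$ and $U=AY$. Under $\bar P$, the law of $X$
given $Y$ is $\mc N(U,\bar K_{X|Y})$. Hence, with $u=Ay$,
\begin{equation}\label{eq:markov}
\bar p(x,y)=\bar p(x|u)\,\bar p(y).
\end{equation}
Under $P$ we have
\[
K_{X|U}=K_X-K_{XY}A^\dagger(AK_YA^\dagger)^+AK_{XY}^\dagger,\qquad
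K_{X-U}=[\,\Id,\,-A\,]\,K\,[\,\Id,\,-A\,]^\dagger .
\]
Let $\bar\Gamma$ be the covariance matrix of $(X,U)$ under $\bar P$, and for
$G\in\mathbb R^{m\times q}$ let
\[
\Gamma(G)=\begin{bmatrix}K_X&GA^\dagger\\ AG^\dagger&AK_YA^\dagger\end{bmatrix}.
\]
The condition of \cite{EZW20} is
\begin{equation}\label{eq:C}
\textnormal{C}:\quad G=K_{XY}\ \text{ minimizes }\
\log|\bar\Gamma|_+-\log|\Gamma(G)|+\Tr\big(\bar\Gamma^+\Gamma(G)\big)
\ \text{ subject to }\ \Gamma(G)\succeq0 .
\end{equation}
We have placed the transposes in $\Gamma(G)$ so that the dimensions agree. If
$A$ has rank less than $m$, then $|\Gamma(G)|$ is taken on the subspace
$\mathbb R^m\times\operatorname{range}(A)$ that carries $(X,U)$, since it would
otherwise vanish for every $G$. Up to an additive constant, the objective in
\eqref{eq:C} is $2D(\mc N(0,\Gamma(G))\,\|\,\mc N(0,\bar\Gamma))$.

\begin{theorem}\label{thm:main}
Let $K,\bar K\succ0$ satisfy \textnormal{C}. Then $E(R)=E_0+F(R)$ for every
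$R\ge0$, where
\begin{align}
E_0&=-\frac{m+q}{2}
+\frac12\log\frac{|\bar K_Y|\,|\bar K_{X|Y}|}{|K_Y|\,|K_{X|U}|}
+\frac12\Tr\big(\bar K_Y^{-1}K_Y\big)
+\frac12\Tr\big(\bar K_{X|Y}^{-1}K_{X-U}\big),\label{eq:E0}\\
F(R)&=\max_{0\preceq\Omega\preceq K_{X|Y}^{-1}}\min\Big\{
R+\frac12\log\big|\Id-\Omega K_{X|Y}\big|,\
\frac12\log\big|\Id+\Omega\,(K_{X|U}-K_{X|Y})\big|\Big\}.\label{eq:F}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:proof}. Note that $F$ is nonnegative (take
$\Omega=0$), nondecreasing and $1$-Lipschitz. Also, inserting the Gaussian
densities shows that
\begin{equation}\label{eq:E0div}
E_0=\Ex\log\frac{p(Y)}{\bar p(Y)}+\Ex\log\frac{p(X|U)}{\bar p(X|U)}
=D(P_Y\|\bar P_Y)+D(P_{X|U}\|\bar P_{X|U}\,|\,P_U).
\end{equation}

\begin{remark}\label{rem:errors}
Theorem~\ref{thm:main} is \cite[Theorem~1]{EZW20} with its formula corrected.
The printed expression \cite[Eq.~(14)]{EZW20} has
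\begin{enumerate}
\item[(i)] $+\frac{m+q}2$ in place of $-\frac{m+q}2$;
\item[(ii)] $-\log|K_{X|U}|$ in place of $-\frac12\log|K_{X|U}|$;
\item[(iii)] $K_{X|U}$ in place of $K_{X-U}$ in the second trace;
\item[(iv)] $K_{XY}\big(K_Y^{-1}-K_Y^{-1}\bar K_Y\bar K_{XY}^+\bar K_{XY}
\bar K_Y^{-1}\big)K_{XY}^\dagger$ in place of $K_{X|U}-K_{X|Y}$.
\end{enumerate}
Section~\ref{sec:disc} shows that each of these makes the statement false. It
also shows that $E_0+F(R)$ is exactly the information expression
\cite[Eq.~(18)]{EZW20} that the printed formula is meant to evaluate.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We begin with three lemmas. The first serves the direct part and is the only
place where C enters. The other two serve the converse.

\begin{lemma}\label{lem:factor}
If \textnormal{C} holds, there are polynomials $f$ and $g$ of degree at most two
such that
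\begin{equation}\label{eq:factor}
\bar p(x,y)=e^{-f(x)-g(y)}\,p(x|u)\,p(y)
\qquad\text{and}\qquad \Ex[f(X)+g(Y)]=E_0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $U$ in an orthonormal basis of the range of $A$. (If $A=0$, the variable
$u$ is simply absent.) This does not change the objective in \eqref{eq:C}. Now
$A$ has full row rank, so $\bar\Gamma$ and $\Gamma=\Gamma(K_{XY})$ are positive
definite, and the block $GA^\dagger$ can be perturbed in every direction. The
differential of the objective at $G=K_{XY}$ is
$\Tr[(\bar\Gamma^{-1}-\Gamma^{-1})\,d\Gamma]$. By C it vanishes for every
symmetric $d\Gamma$ with zero diagonal blocks, so
$\bar\Gamma^{-1}-\Gamma^{-1}$ is block diagonal.

As $\Gamma$ is the covariance matrix of $(X,U)$ under $P$, the quadratic
$\log\frac{p(x,u)}{\bar p(x,u)}$ therefore has no term that mixes $x$ and $u$.
The function $\log\frac{p(x|u)p(y)}{\bar p(x|u)\bar p(y)}$ differs from it by a
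quadratic in $y$, and so has the form $f(x)+g(y)$. The claim follows from
\eqref{eq:markov} and \eqref{eq:E0div}.
\end{IEEEproof}

The next lemma is the conditional form of the Shannon--Stam entropy power
inequality \cite{S59} with one Gaussian summand.

\begin{lemma}\label{lem:epi}
Let $\xi$ be a random vector in $\mathbb R^n$ with finite second moments, and
let $T$ be a random variable with $h(\xi|T)=\frac n2\log(2\pi e\,d)$, where
$d>0$. Let $Z\sim\mc N(0,\Id)$ be independent of $(\xi,T)$. Then, for $a\ge0$
and $b>0$,
\[
h(a\xi+bZ\,|\,T)\ge\frac n2\log\big(2\pi e\,(a^2d+b^2)\big).
\]
\end{lemma}

\begin{IEEEproof}
The case $a=0$ is trivial, and otherwise we can rescale so that $a=d=1$. We
must then show that
\[
\Delta(b)=h(\xi+bZ|T)-\frac n2\log\big(2\pi e(1+b^2)\big)
\]
is nonnegative. This function is finite and $\Delta(0)=0$. Adding independent
noise cannot lower entropy, so $h(\xi+bZ|T)$ is nondecreasing in $b$.
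Approximating $b$ from below, we may thus assume that $1+b^2=\ell/k$ with
integers $1\le k\le\ell$.

Take i.i.d.\ copies $Z_1,\dots,Z_\ell$ of $Z$, independent of $(\xi,T)$, and let
$\bar Z_k$ be the average of the first $k$. Define the pieces
\[
\zeta_j=\xi/\sqrt\ell+Z_j-\bar Z_\ell,\qquad j=1,\dots,\ell .
\]
Apply to $(\zeta_1,\dots,\zeta_k)$ an orthogonal $k\times k$ matrix with first
row $(1,\dots,1)/\sqrt k$. The first output is
\[
\sqrt{k/\ell}\,\big(\xi+\sqrt\ell\,(\bar Z_k-\bar Z_\ell)\big),
\qquad\text{where}\quad
\sqrt\ell\,(\bar Z_k-\bar Z_\ell)\sim\mc N\big(0,(\ell/k-1)\Id\big).
\]
The other rows cancel the common term $\xi/\sqrt\ell-\bar Z_\ell$. Their outputs
are $k-1$ i.i.d.\ copies of $Z$, independent of $(\xi,T,\bar Z_k,\bar Z_\ell)$.
Hence, for every $1\le k\le\ell$,
\begin{equation}\label{eq:pieces}
h(\zeta_1,\dots,\zeta_k|T)=k\,h(Z)+\Delta\big(\sqrt{\ell/k-1}\,\big).
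\end{equation}
The pieces are exchangeable given $T$, and conditioning reduces entropy, so the
increments $h(\zeta_j|\zeta_1,\dots,\zeta_{j-1},T)$ are nonincreasing in $j$.
Therefore
\[
h(\zeta_1,\dots,\zeta_k|T)\ge\frac k\ell\,h(\zeta_1,\dots,\zeta_\ell|T)=k\,h(Z),
\]
where the equality is the case $k=\ell$ of \eqref{eq:pieces}. Comparing with
\eqref{eq:pieces} gives $\Delta(b)\ge0$.
\end{IEEEproof}

\begin{lemma}\label{lem:info}
If $M-X^n-Y^n$ and $I(M;X^n|U^n)\le nR$, then $I(M;Y^n|U^n)\le nF(R)$.
\end{lemma}

\begin{IEEEproof}
Keep $Y$ and $U$ fixed and replace $X$ by $BX$, with $B$ invertible. The mutual
informations do not change, and neither does $F$ (replace $\Omega$ by
$(B^{-1})^\dagger\Omega B^{-1}$). Since $0\prec K_{X|Y}\preceq K_{X|U}$, we may
therefore assume that
\[
K_{X|U}=\Id,\qquad K_{X|Y}=\Id-\Lambda^2,\qquad
\Lambda=\diag(\rho_1,\dots,\rho_m),\quad 0\le\rho_i<1 .
\]
Let $\xi=X-\Ex[X|U]$ and $\eta=\Ex[X|Y]-\Ex[X|U]$. This Gaussian pair is
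independent of $U$, with $K_\xi=\Id$ and $K_\eta=K_{\xi\eta}=\Lambda^2$. Using
fresh standard Gaussian noise $Z$ at each time, set
\[
V=\Lambda\xi+(\Id-\Lambda^2)^{1/2}Z .
\]
Then $(X,U,\Lambda V)$ has the same law as $(X,U,\eta)$. Moreover, the law of
$X$ given $Y$ depends on $Y$ only through $(U,\eta)$. It follows that
\begin{equation}\label{eq:suff}
I(M;Y^n|U^n)=I(M;\eta^n|U^n)\le I(M;V^n|U^n).
\end{equation}

Let $\xi_{[i]},V_{[i]},Z_{[i]}\in\mathbb R^n$ collect the $i$-th coordinates
over the $n$ times, and let $T_i=(M,U^n,\xi_{[1]},\dots,\xi_{[i-1]})$. Define
$d_i\le1$ by $h(\xi_{[i]}|T_i)=\frac n2\log(2\pi e\,d_i)$. By the chain rule,
\begin{equation}\label{eq:rate}
-\frac12\sum_i\log d_i=\frac1nI(M;X^n|U^n)\le R,
\end{equation}
and in particular $d_i>0$. Put $c_i=\rho_i^2d_i+1-\rho_i^2$. The vectors
$V_{[1]},\dots,V_{[i-1]}$ are functions of $T_i$ and of noise that is
independent of $(V_{[i]},T_i)$. So the chain rule and Lemma~\ref{lem:epi} give
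\[
h(V^n|M,U^n)\ge\sum_ih(V_{[i]}|T_i)\ge\frac n2\sum_i\log(2\pi e\,c_i).
\]
As $V^n$ is standard Gaussian and independent of $U^n$, the right-hand side of
\eqref{eq:suff} is at most $n\theta$, where $\theta=-\frac12\sum_i\log c_i$.

Finally, let $\Omega$ be diagonal with entries $\omega_i=(1-d_i)/c_i\ge0$. Then
\[
1-\omega_i(1-\rho_i^2)=d_i/c_i>0,\qquad 1+\omega_i\rho_i^2=1/c_i .
\]
So $\Omega$ is admissible in \eqref{eq:F}, and the two terms of the minimum are
$R+\frac12\sum_i\log d_i+\theta$ and $\theta$. By \eqref{eq:rate} the minimum is
$\theta$, whence $\theta\le F(R)$.
\end{IEEEproof}

\medskip
\noindent\emph{Converse.} Consider any scheme and let
$R_n=\frac1n\log\mathsf W_n$. By \eqref{eq:markov},
$\bar P_{M|Y^n}=\bar P_{M|U^n}$. Hence
\begin{align}
(1-\alpha_n)\log\frac1{\beta_n}-\log2
&\le D(P_{MY^n}\|\bar P_{MY^n})\nonumber\\
&=nD(P_Y\|\bar P_Y)+D(P_{M|U^n}\|\bar P_{M|U^n}\,|\,P_{U^n})+I(M;Y^n|U^n)
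\label{eq:div}\\
&\le nE_0+nF(R_n).\nonumber
\end{align}
The first line is data processing through $\psi_n$, and the second is the chain
rule. The third uses data processing through $\phi_n$ together with
\eqref{eq:E0div}, and Lemma~\ref{lem:info} with
$I(M;X^n|U^n)\le H(M)\le nR_n$. Dividing by $n$ and letting $n\to\infty$ gives
$E(R)\le E_0+F(R)$.

\medskip
\noindent\emph{Achievability.} Let $\Omega$ attain the maximum in \eqref{eq:F}.
The matrix $\Sigma=\Id-\Omega^{1/2}K_{X|Y}\Omega^{1/2}$ is positive
semidefinite by the constraint on $\Omega$, and it is nonsingular because
$F(R)>-\infty$. Let $S$ be $\Omega^{1/2}X$ plus independent $\mc N(0,\Sigma)$
noise. Then
\[
K_{S|X}=\Sigma,\qquad K_{S|Y}=\Id,\qquad
K_{S|U}=\Id+\Omega^{1/2}(K_{X|U}-K_{X|Y})\Omega^{1/2}.
\]
Write $I_X=I(S;X)$, $I_Y=I(S;Y)$ and $J=I(S;Y|U)$. Since
$I_X-I_Y=h(S|Y)-h(S|X)$ and $J=h(S|U)-h(S|Y)$, formula \eqref{eq:F} reads
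\begin{equation}\label{eq:Finfo}
F(R)=\min\{R-I_X+I_Y,\ J\}.
\end{equation}

In the rest of the proof $s,x,y,u$ are blocks of length $n$. Densities are
multiplied over the block, and the functions $f,g$ of Lemma~\ref{lem:factor} are
summed over it. Call a sum over the block \emph{typical} if it lies within
$\tau=n^{2/3}$ of its mean under $P$. Define
\begin{align*}
\mc B&=\Big\{(s,y):\ g(y),\ \log\tfrac{p(s|y)}{p(s)}\text{ and }
\log\tfrac{p(s|y)}{p(s|u)}\text{ are typical}\Big\},\\
\mc A&=\Big\{(s,x):\ f(x)\text{ and }\log\tfrac{p(s|x)}{p(s)}
\text{ are typical, and }
P\big[(s,Y^n)\notin\mc B\,\big|\,X^n=x\big]\le n^{-1/6}\Big\}.
\end{align*}
Under $P$, each of the five sums has i.i.d.\ terms of finite variance, so by
Chebyshev's inequality it is atypical with probability $O(n^{-1/3})$. By
Markov's inequality and the chain $S^n-X^n-Y^n$, the last requirement in $\mc A$
fails with probability $O(n^{-1/6})$. Thus
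$\pi(x)=P[(S^n,x)\in\mc A\mid X^n=x]$ satisfies $\pi(X^n)\to1$ in probability.

\emph{The scheme.} Draw $L=\lceil e^{nI_X+2\tau}\rceil$ codewords
$s_1,\dots,s_L$ independently from $p(s)$, and let $N=\lceil e^{nR}\rceil$. The
sensor finds the least $j$ with $(s_j,X^n)\in\mc A$ and sends $j\bmod N$. If
there is no such $j$, it sends a failure symbol, so $\mathsf W_n=N+1$. The
detector decides $\hat{\mc H}=0$ exactly when it receives a residue and
$(s_k,Y^n)\in\mc B$ for some $k$ with that residue. We write
$\langle\cdot\rangle$ for the average over codebooks.

\emph{Type-I error.} On $\mc A$ we have $p(s)\ge e^{-nI_X-\tau}p(s|x)$. So for a
given $x$, each codeword satisfies $(s_j,x)\in\mc A$ with probability at least
$e^{-nI_X-\tau}\pi(x)$. If the sensor finds a codeword, the detector errs with
probability at most $n^{-1/6}$, by the definition of $\mc A$. Hence
\[
\langle\alpha_n\rangle\le\Ex\exp\big(-e^{\tau}\pi(X^n)\big)+n^{-1/6}
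\longrightarrow0 .
\]

\emph{Type-II error.} The decision $\hat{\mc H}=0$ requires indices
$j\equiv k\pmod N$ with $(s_j,X^n)\in\mc A$ and $(s_k,Y^n)\in\mc B$. For each
$j$, the index $k$ is either $j$ itself or one of at most $L/N$ others. The
union bound gives
\[
\langle\beta_n\rangle\le\int L\,p(s)\,\bar p(x,y)\,\one_{\mc A}(s,x)
\Big[\one_{\mc B}(s,y)+\frac LN\one_{\mc B}(s',y)\Big]p(s')\,ds\,ds'\,dx\,dy .
\]
Wherever the integrand is nonzero, $f(x)$, $g(y)$ and $\log\frac{p(s|x)}{p(s)}$
are typical. There \eqref{eq:factor} yields
\[
L\,p(s)\,\bar p(x,y)\le2e^{-nE_0+5\tau}\,p(s|x)\,p(x|u)\,p(y).
\]
We insert this, drop $\one_{\mc A}$, and use $\int p(s|x)p(x|u)\,dx=p(s|u)$ to
obtain
\[
\langle\beta_n\rangle\le2e^{-nE_0+5\tau}
\int_{\mc B}\Big[p(s|u)+\frac LN\,p(s)\Big]p(y)\,ds\,dy .
\]
On $\mc B$ we have $p(s|u)\le e^{-nJ+\tau}p(s|y)$ and
$p(s)\le e^{-nI_Y+\tau}p(s|y)$. Together with \eqref{eq:Finfo}, this gives
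\[
\langle\beta_n\rangle\le2e^{-nE_0+6\tau}\Big[e^{-nJ}+\frac LN\,e^{-nI_Y}\Big]
\le6\,e^{-n(E_0+F(R))+8\tau}.
\]
By Markov's inequality, some codebook has both
$\alpha_n\le3\langle\alpha_n\rangle$ and $\beta_n\le3\langle\beta_n\rangle$.
Since $\tau=o(n)$ and $\frac1n\log(N+1)\to R$, we conclude that
$E(R)\ge E_0+F(R)$. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Discussion}\label{sec:disc}

This section justifies Remark~\ref{rem:errors} and is not needed for the proof.
Before any matrices are inserted, the exponent in
\cite[Eqs.~(18) and (42)]{EZW20} is the sum of the two divergences in
\eqref{eq:E0div} and of
\begin{equation}\label{eq:IB}
\max\big\{I(S;Y|U):\ S-X-Y,\ I(S;X|U)\le R\big\}.
\end{equation}
Lemma~\ref{lem:info} with $n=1$ shows that \eqref{eq:IB} is at most $F(R)$. For
the reverse inequality, take a maximizer $\Omega$ in \eqref{eq:F}. If the first
term of the minimum is the smaller one, scale $\Omega$ towards $0$ until the two
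terms agree. This does not decrease the first term, so $\Omega$ remains a
maximizer. The corresponding $S$ in \eqref{eq:Finfo} then has $J=F(R)$ and
$I(S;X|U)=I_X-I_Y+J\le R$. Thus \eqref{eq:IB} equals $F(R)$, and
Theorem~\ref{thm:main} gives exactly the exponent that \cite{EZW20} sets out to
compute.

The following examples satisfy C and show that all four corrections are needed.

\begin{example}
Let $m=q=1$ and $K=\bar K$ with $K_{XY}\ne0$. The hypotheses coincide, so
$E(R)=0$. The printed formula gives $2-\frac12\log K_{X|Y}$. The first term is
due to (i) and the second to (ii).
\end{example}

\begin{example}
Let
\[
K=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad
\bar K=\begin{bmatrix}2&1\\1&1\end{bmatrix}.
\]
Here $U=Y$. Up to a constant, the objective in \eqref{eq:C} is
$-\log(2-G^2)-2G$, which is minimized at $G=1=K_{XY}$. We have $F(R)=0$,
$K_{X-U}=1$ and $K_{X|U}=\frac12$. So $E(R)=\frac12$, whereas (iii) alone would
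give $\frac14$. As a check, the log-likelihood ratio is $(y^2-x^2)/2$, so one
bit from the sensor suffices to reach the centralized exponent
$D(P\|\bar P)=\frac12$.
\end{example}

\begin{example}
Let $m=1$ and $Y=(Y_1,Y_2)$. Take independent standard Gaussians
$Y_1,Z_1,Z_2,Z_3$, and let $X=Y_1+Z_1+Z_2$ under both hypotheses. Let
$Y_2=Z_1-Y_1$ under $P$ and $Y_2=Z_3$ under $\bar P$. Then $\bar K_Y=\Id$,
$K_{XY}=\bar K_{XY}=(1,0)$ and $U=Y_1$. Condition C holds because $(X,U)$ has
the same law under both hypotheses. From $K_{X|U}=2$ and $K_{X|Y}=1$ we get
\[
F(R)=\frac12\log\frac2{1+e^{-2R}} .
\]
The printed matrix in (iv) is zero here, which would make the exponent
independent of the rate.
\end{example}

\begin{thebibliography}{99}

\bibitem{AC86}
R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with communication
constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, pp.~533--542,
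1986.

\bibitem{H87}
T.~S. Han, ``Hypothesis testing with multiterminal data compression,''
\emph{IEEE Trans. Inf. Theory}, vol.~33, no.~6, pp.~759--772, 1987.

\bibitem{SHA94}
H.~Shimokawa, T.~S. Han, and S.~Amari, ``Error bound of hypothesis testing with
data compression,'' in \emph{Proc. IEEE ISIT}, 1994, p.~114.

\bibitem{RW12}
M.~S. Rahman and A.~B. Wagner, ``On the optimality of binning for distributed
hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10,
pp.~6282--6303, 2012.

\bibitem{WW26}
H.~Wu and S.~Watanabe, ``Distributed hypothesis testing against dependence,''
arXiv:2608.24403, 2026.

\bibitem{ZE19}
A.~Zaidi and I.~E. Aguerri, ``Optimal rate-exponent region for a class of
hypothesis testing against conditional independence problems,'' in \emph{Proc.
IEEE ITW}, 2019; arXiv:1904.03028.

\bibitem{EZW20}
P.~Escamilla, A.~Zaidi, and M.~Wigger, ``Some results on the vector Gaussian
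hypothesis testing problem,'' in \emph{Proc. IEEE ISIT}, 2020, pp.~2421--2425.
Formulas and equation numbers are quoted from arXiv:2005.06822.

\bibitem{C75}
I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and
minimization problems,'' \emph{Ann. Probab.}, vol.~3, no.~1, pp.~146--158, 1975.

\bibitem{ADM23}
I.~Salihou Adamou, E.~Dupraz, and T.~Matsumoto, ``An information-spectrum
approach to distributed hypothesis testing for general sources,''
arXiv:2305.06887, 2023.

\bibitem{IM02}
K.~Iwata and J.~Muramatsu, ``An information-spectrum approach to rate-distortion
function with side information,'' \emph{IEICE Trans. Fundamentals}, vol.~E85-A,
no.~6, pp.~1387--1395, 2002.

\bibitem{TC09}
C.~Tian and J.~Chen, ``Remote vector Gaussian source coding with decoder side
information under mutual information and distortion constraints,'' \emph{IEEE
Trans. Inf. Theory}, vol.~55, no.~10, pp.~4676--4680, 2009.

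\bibitem{DWS22}
M.~Dikshtein, N.~Weinberger, and S.~Shamai, ``The compound information
bottleneck outlook,'' arXiv:2205.04567, 2022.

\bibitem{H78}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric
correlations,'' \emph{Inf. Control}, vol.~36, no.~2, pp.~133--156, 1978.

\bibitem{KN15}
S.~Kamath and C.~Nair, ``The strong data processing constant for sums of i.i.d.\
random variables,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{LNN23}
C.~W. Lau, C.~Nair, and D.~Ng, ``A mutual information inequality and some
applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{S59}
A.~J. Stam, ``Some inequalities satisfied by the quantities of information of
Fisher and Shannon,'' \emph{Inf. Control}, vol.~2, no.~2, pp.~101--112, 1959.

\end{thebibliography}
\end{document}
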